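# From Exponential to Polynomial: Optimal Horizon Exponents for Harm and Influence Minimization under Normalized, Threshold-Free RASH Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RASH diffusion model of Zahoor, Bashir and Gillani lets awareness reverse sign, and its greedy guarantee decays exponentially in the horizon $T$. We determine how far this guarantee can be improved when incoming weights are nonnegative and sum to at most one, the resistance thresholds are zero, and the population may start with negative awareness. For both Harm Minimization and Influence Minimization, the answer is a power of $T$. Unless P = NP, the best approximation ratio is $\Theta(T^{-9/8})$ over networks whose nodes share one adaptation rate, and $\Theta(T^{-3/2})$ over networks with arbitrary rates. More generally, suppose the slowest rate is at least $\rho$ times the fastest. We prove hardness at order $T^{-\tau(\rho)}$, where $\tau(\rho)=9/(6+2y)$ and $y\in[0,1]$ solves $y^2(3+y)=4\rho$. Greedy matches this bound for $\rho\in[1/2,1]$ and for $\rho=0$. The range $0<\rho<1/2$ remains open. The normalization is critical: any fixed smaller bound on the incoming weight gives a constant ratio, and any fixed larger bound forces exponential decay.

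**Index Terms.** Information Diffusion, Influence Minimization, Harm Minimization, Weak Submodularity, Hardness of Approximation

## I. Introduction

A corrective campaign seldom meets a neutral audience. By the time an advisory is issued, a rumor may already have spread, and the campaign has to carry people from one side of an issue to the other. A few messages may have almost no lasting effect, while a well-placed group of them reverses a community.

The RASH model [1] describes such reversals. Each node holds an awareness in $[-1,1]$ and moves, at its own adaptation rate, toward the hyperbolic tangent of its input. Harm Minimization (HM) chooses $k$ seeds to reduce the awareness shortfall at time $T$. Influence Minimization (Inf-Min) chooses $k$ blockers to reduce an existing spread.

The greedy guarantee in [1] is $1-e^{-\gamma}$ with $\gamma=(\alpha_{\min}L^-)^T$. Here $\alpha_{\min}$ is the slowest rate and $L^-$ is the least slope of the gate. Even for the plain tanh gate with inputs bounded by one, this gives $\gamma\le0.42^T$.

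We ask how much of that decay is necessary. We use the tanh gate and the normalization of the Linear Threshold model, in which the weights entering a node sum to at most one. If nobody starts with negative awareness, only the concave half of tanh is used and nothing is lost. Once both signs occur, the best possible ratio is a power of $T$, and the exponent depends on how unequal the adaptation rates are.

For $\rho\in[0,1]$, define
$$\tau(\rho)=\frac{9}{6+2y},\qquad\text{where } y\in[0,1] \text{ and } y^2(3+y)=4\rho. \tag{1}$$
This function is strictly decreasing, with $\tau(0)=3/2$, $\tau(1/2)\approx1.206$ and $\tau(1)=9/8$.

In this setting, the contributions are as follows.

- We prove that ratio $CT^{-\tau(\rho)}$ is NP-hard to attain on networks with $\alpha_{\min}\ge\rho\,\alpha_{\max}$. This holds for every rational $\rho\in[0,1]$ and every harm exponent $p\ge1$ (Theorem 3).
- We prove that greedy attains $c(1+\alpha_{\min}T)^{-\tau(\rho)}$ when $\rho\ge1/2$, and $cT^{-3/2}$ for arbitrary rates. In these cases it is optimal up to a constant factor (Theorems 1 and 2, Corollary 1).
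- We show that the weak submodularity notion of [1] cannot give a polynomial guarantee for arbitrary rates, because its constant can be exponentially small (Example 1).
- We locate the transition. With total incoming weight at most $g$, the ratio is constant for fixed $g<1$. For fixed $g>1$ it is exponentially small unless P = NP.

## II. Related Work

### A. RASH and Harm Minimization

The closest work is [1]. It derives its guarantee for nonnegative states and asserts an analogue in the negative regime. For blocking, it uses blockers initialized at $-1$ and a constant of the form $\alpha_{\min}\operatorname{sech}^2(\cdot)$, which corresponds to the tanh gate. It states NP-hardness of exact optimization for $p=1$ and gives no hardness of approximation.

### B. Influence Maximization beyond Submodularity

Kempe, Kleinberg and Tardos [2] introduced the greedy analysis of seed selection. We borrow their weight normalization and their device of replicating the nodes that carry the objective. Schoenebeck and Tao [3] amplify a small local failure of submodularity into strong hardness for irreversible cascades. Our reduction shares that idea, but must find the exact speed of amplification.

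Our guarantees use the submodularity ratio of Das and Kempe [4]. Harshaw et al. [5] show that $1-e^{-\gamma}$ is optimal for general functions given by a value oracle. That result gives no bound for an explicit diffusion model.

### C. Opinion Dynamics and Ising Models

The total opinion at a finite horizon is submodular under linear opinion dynamics [6]. So are nested nonnegative combinations of increasing concave functions [7].

Lynn and Lee [8] study equilibria of the mean-field tanh model. They identify its critical coupling and prove concavity when a stable nonnegative equilibrium exists. Chen and Mossel [9] prove a computational phase transition for influence maximization in sparse Ising models with a constant budget. Their theorems cover the two sides of the critical point. Our main results concern a finite horizon at the critical point itself, for which we know of no earlier tight bounds.

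## III. Preliminaries

Table I lists the main notation. We write $[z]_+=\max\{z,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $T$ or on the network.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $W_{ij}$ | Effective weight of node $j$ in the input of node $i$ |
| $\alpha_i,\ \xi_i$ | Adaptation rate and prior awareness of node $i$ |
| $x_i^A(t)$ | Awareness at time $t$ under seed set $A$ |
| $b_i,\ w_i$ | Safety threshold and vulnerability weight |
| $R_p(A)$ | Harm reduction |
| $r_t$ | Envelope of the awareness states |

*a) Diffusion.* Awareness evolves by
$$x_i(t+1)=(1-\alpha_i)x_i(t)+\alpha_iF_i(I_i(t)),\qquad I_i(t)=\sum_jW_{ij}x_j(t), \tag{2}$$
with $\alpha_i\in(0,1]$. In the aggregation rule as written in [1], $W_{ij}$ is $(1-\lambda_i)a_{ji}$ on a positive edge and $\lambda_ia_{ji}$ on a negative edge, where $a_{ji}>0$ and $\lambda_i\in[0,1]$. Thus $W_{ij}\ge0$. We assume $\sum_jW_{ij}\le1$ throughout.

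Zero resistance thresholds give $F_i=\tanh$. Allowing total weight $g$ is the same as taking $F_i(z)=\tanh(gz)$.

**Definition 1 (Critical Instances).** The class $\mathcal C_\rho$ consists of the instances with $F_i=\tanh$ for all $i$ and $\alpha_{\min}\ge\rho\,\alpha_{\max}$.

*b) Seeds and objectives.* An instance includes a prior state $\xi\in[-1,1]^V$. Seeds start at $1$, and every other node $i$ starts at $\xi_i$. For $b_i\in(0,1]$, $w_i\ge0$ and $p\ge1$, put
$$H_p(A)=\sum_iw_i[b_i-x_i^A(T)]_+^p,\qquad R_p(A)=H_p(\emptyset)-H_p(A).$$
As in [1], approximation ratios refer to maximizing $R_p(A)$ subject to $|A|\le k$.

The HM algorithm of [1] starts from $\xi=0$. Inf-Min needs a nonzero prior state, since there must be a spread to block. Its blockers start at $-1$, and its objective is the decrease in $\sum_ix_i(T)$. Because tanh is odd, negating all states turns Inf-Min into the case $p=b_i=w_i=1$ above. We therefore treat both problems through $R_p$.

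**Definition 2 (Submodularity Ratio [4]).** The function $R_p$ has submodularity ratio at least $\gamma$ if, for all disjoint $A,U\subseteq V$,
$$\sum_{j\in U}\big[R_p(A\cup\{j\})-R_p(A)\big]\ge\gamma\big[R_p(A\cup U)-R_p(A)\big].$$

*c) The envelope.* The envelope of rate $a\in[0,1]$ is the sequence $r_0=1$, $r_{t+1}=r_t-a(r_t-\tanh r_t)$. On $[0,1]$ we have
$$r^3/3-2r^5/15\le r-\tanh r\le r^3/3. \tag{3}$$
Hence $r_t-r_{t+1}\ge ar_t^3/5$. Also, $r_{t+1}^{-2}-r_t^{-2}$ lies in $[\frac25a,\frac43a]$ and equals $\frac23a+O(ar_t^2)$. Summing gives
$$\sum_tar_t^3\le5,\qquad r_t^{-2}\le1+\tfrac43at,\qquad r_t^{-2}=\tfrac23at+O(\log t). \tag{4}$$
For fixed $a$, the last estimate holds from any fixed starting value in $(0,1]$.

## IV. Proposed Work

We first construct the network that produces the exponent (1). We then bound the submodularity ratio, turn the construction into a hardness proof, and draw the consequences for seed selection.

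### A. The Reversal Amplifier

Consider a directed path of nodes with rate $1$. A signal moving along it tends to $\pm\sqrt{3/(2t)}$, according to its sign. Two signals of opposite sign end at distance of order $t^{-1/2}$, while two negative signals end within $O(t^{-3/2})$. A bare path therefore separates successful from failed reversals by a factor of order $t$.

A larger separation comes from leaking the rumor back into the path. Add a *reservoir* of two nodes with rate $\rho$ that start at $-1$ and listen to each other with weight $1$. Their state is $-r_t$, where $r_t$ is the envelope of rate $\rho$. Let path node $t+1$ give weight $\mu_t$ to the reservoir and $1-\mu_t$ to its predecessor. The input $z_t$ of path node $t$ at time $t$ then satisfies
$$z_{t+1}=(1-\mu_t)\tanh z_t-\mu_tr_{t+1}. \tag{5}$$
We choose the leak so that a positive signal barely survives.

**Lemma 1 (Amplification).** Fix $\rho\in[0,1]$ and $\delta\in(0,1)$. There are rational $\mu_t\in[0,1]$ such that, for all large $t$:

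(a) if $z_1\in[\delta,1]$, then $z_t\ge ct^{-1/2}$;

(b) if $z_1,z_1'\in[-1,-\delta]$, then $z_t,z_t'\le0$ and $|z_t-z_t'|\le Ct^{-1/2-\tau(\rho)}$.

*Proof.* Let $B=\sqrt{\tau(\rho)/3}$. By (1),
$$\tfrac38\le B^2\le\tfrac12,\qquad B^2(3+y)=\tfrac32,\qquad B\sqrt{2\rho/3}=y/2.$$
Put $o_t=B/\sqrt t$ and let $t_0$ be a large constant. Set $\mu_t=0$ for $t<t_0$. For $t\ge t_0$, obtain $\mu_t$ by rounding
$$\frac{\tanh o_t-o_{t+1}}{\tanh o_t+r_{t+1}} \tag{6}$$
down to a multiple of $t^{-2}$.

The numerator of (6) is $\frac{2+y}3B^3t^{-3/2}+O(t^{-5/2})$. By (4), $1/(r_{t+1}\sqrt t)=\sqrt{2\rho/3}+O(t^{-1/2})$, so the denominator is $r_{t+1}(1+y/2+O(t^{-1/2}))$. Therefore
$$\mu_tr_{t+1}=\tfrac23B^3t^{-3/2}+O(t^{-2}),\qquad \mu_t=\frac{1/2-B^2}{t}+O(t^{-3/2}). \tag{7}$$
In particular, $\mu_t\in[0,1]$ when $t_0$ is large, and each step of (5) is nondecreasing in $z_t$.

*Part (a).* Under tanh alone, the orbit of $\delta$ satisfies $\sqrt t\,z_t\to\sqrt{3/2}>B$ by (4). Hence $z_{t_0}\ge o_{t_0}$ for large $t_0$. Since $\mu_t$ is at most (6), $z_t\ge o_t$ implies $z_{t+1}\ge o_{t+1}$.

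*Part (b).* Write $Z=\sqrt t\,z_t$. By (7), uniformly for $|Z|\le2B$, a step with $t\ge t_0$ acts as
$$Z\mapsto Z-\frac{(Z+2B)(Z-B)^2}{3t}+O(t^{-3/2}), \tag{8}$$
with an error constant independent of $t_0$.

Let $E_t=2B(t_0/t)^{1/10}$. We claim that $\sqrt t\,z_t\le-2B+E_t$ for all $t\ge t_0$. At $t_0$ this says $z_{t_0}\le0$, which holds. At the point $Z=-2B+E_t\le0$ we have $(Z-B)^2/3\ge1/8$, so (8) sends this point to at most
$$-2B+E_t-\frac{E_t}{8t}+Ct^{-3/2}\le-2B+E_t\Big(1-\frac1{10t}\Big)\le-2B+E_{t+1}.$$
The first inequality holds for large $t_0$ because $E_t\sqrt t\ge2B\sqrt{t_0}$. Monotonicity proves the claim.

Both orbits lie below this nonpositive barrier. Between them, the derivative of (5) is therefore at most
$$(1-\mu_t)\operatorname{sech}^2\frac{2B-E_t}{\sqrt t}=1-\frac{1/2+3B^2}{t}+O(t^{-11/10}).$$
Multiply these bounds and use $3B^2=\tau(\rho)$. ∎

The double root in (8) is the successful reversal, held at the edge of stability. The simple root attracts the failed ones.

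### B. Properties of the Harm Reduction Function

The notion of weak submodularity in [1] is stronger than Definition 2. It requires the gain of a seed at $A$ to be at least $\gamma$ times its gain at every superset of $A$. That requirement cannot give a polynomial bound on $\mathcal C_0$.

**Example 1 (Exponential Loss for the Stronger Notion).** Take $\xi\equiv-1$ and $p=b_i=w_i=1$. Form a path of $T+1$ nodes of rate $1$, starting at a node $j$ with no in-neighbors. The second node gives weight $1$ to $j$. Every later node gives weight $1/2$ to its predecessor and $1/4$ to each of two nodes $f,f'$ of rate $0$. At time $T$, seeding $j$ affects only the last path node.

If $f$ is seeded, the signal obeys $z_{t+1}=\frac12\tanh z_t$, and the gain of $j$ is at least $c2^{-T}$. If $f$ is not seeded, then $z_{t+1}=\frac12(\tanh z_t-1)<-0.1$, and the gain is at most $C(\frac12\operatorname{sech}^20.1)^T$. The ratio of the two gains is exponentially small. By continuity, the same holds when $f,f'$ have sufficiently small positive rates.

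#### 1) Setup and Notation

Assume that each gate is $C^1$, has positive derivative, fixes $0$, and maps $[-1,1]$ into itself. To make each row of $W$ sum to one, assign the unused weight to a dummy node that is never seeded and stays at $0$.

Fix disjoint $A,U\subseteq V$ and define
$$\Delta_i(t)=x_i^{A\cup U}(t)-x_i^A(t),\qquad D_i(t)=\sum_{j\in U}\big(x_i^{A\cup\{j\}}(t)-x_i^A(t)\big).$$
These are the joint effect of $U$ and the sum of its separate effects. They agree at $t=0$.

For the update of node $i$ at time $t$, abbreviate
$$u=I_i^A(t),\quad v=I_i^{A\cup U}(t),\quad \Delta=v-u=\sum_jW_{ij}\Delta_j(t),\quad D=\sum_jW_{ij}D_j(t).$$
Let $s(u,z)$ be the secant slope of the gate on $[u,z]$, with $s(u,u)=F_i'(u)$. Put
$$s=s(u,v),\qquad q=\min_{u\le z\le v}s(u,z),\qquad \ell=\log(s/q).$$

For the tanh gate, with $h=\max\{|u|,|v|\}\le1$, we have
$$0.4\le q\le s\le1,\qquad \ell\le2h\Delta,\qquad -\log s\ge h^2/8, \tag{9}$$
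$$-\log s=\tfrac13(u^2+uv+v^2)+O(h^4),\qquad \ell=\tfrac13[2u^2-uv-v^2]_++O(h^4). \tag{10}$$

The first two estimates in (9) follow from the Mean Value Theorem, since $\operatorname{sech}^21>0.4$ and $|(\log\tanh')'|\le2h$ on $[u,v]$. For the third, $1-s$ is the average of $\tanh^2z\ge z^2/2$ over $[u,v]$, and $u^2+uv+v^2\ge\frac34h^2$.

For (10), average $\tanh'z=1-z^2+O(h^4)$. The convex function $u^2+uz+z^2$ is largest at an endpoint of $[u,v]$, which gives the formula for $\ell$.

#### 2) Boundedness and Marginal Coupling

**Lemma 2 (Coupling).**

(a) States are nondecreasing in the seed set. For the tanh gate, $|x_i^A(t)|\le r_t$, where $r_t$ is the envelope of rate $\alpha_{\min}$.

(b) We have $\Delta_i(t+1)=(1-\alpha_i)\Delta_i(t)+\alpha_is\Delta$ and $D_i(t+1)\ge(1-\alpha_i)D_i(t)+\alpha_iqD$.

(c) If $D_i(T)\ge\gamma\Delta_i(T)$ for all $i,A,U$, then $R_p$ has submodularity ratio at least $\gamma$.

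*Proof.* (a) The update (2) is monotone, and $(1-\alpha_i)r_t+\alpha_i\tanh r_t\le r_{t+1}$.

(b) The equality is the definition of $s$. By (a), adding one seed of $U$ moves the input from $u$ to a point of $[u,v]$. The gate output therefore rises by at least $q$ times the rise in input. Sum over the seeds.

(c) The function $f_i(x)=-w_i[b_i-x]_+^p$ is concave and nondecreasing. An increment $d\in[0,\Delta_i(T)]$ from $x_i^A(T)$ thus earns at least a fraction $d/\Delta_i(T)$ of the gain from the full increment. Sum over the seeds, and then over the nodes with $\Delta_i(T)>0$. ∎

If $\xi\ge0$, concavity of tanh gives $q=s$, and Lemma 2 gives $\gamma=1$. Every loss below is therefore caused by negative awareness.

#### 3) Arbitrary Adaptation Rates

An update can lose a factor $q/s$ in $D/\Delta$, but it also shrinks $\Delta$. We charge the loss to this shrinkage.

**Theorem 1 (Arbitrary Rates).**

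(a) On $\mathcal C_0$, the submodularity ratio is at least $cT^{-3/2}$, for an absolute constant $c$.

(b) If the gates are $C^2$ with $0<F_i'\le g<1$ and $|F_i''|\le\Lambda F_i'$ on $[-1,1]$, the ratio is at least $\exp(-2\Lambda/(1-g))$.

*Proof.* Let $\chi$ be positive and increasing, with $\psi(x)=x\chi(x)$ convex on $[0,2]$. Suppose that for some $\vartheta\ge0$, every update satisfies
$$\ell\le\log\frac{\chi(\Delta)}{\chi(s\Delta)}+\vartheta. \tag{11}$$
Equivalently, $q\psi(\Delta)\ge e^{-\vartheta}\psi(s\Delta)$. We claim that
$$D_i(t)\ge e^{-\vartheta t}\psi(\Delta_i(t))/\chi(2).$$
This holds at $t=0$. If it holds at time $t$, Jensen's inequality and (11) give $qD\ge e^{-\vartheta(t+1)}\psi(s\Delta)/\chi(2)$. Lemma 2(b) and convexity then give the claim at $t+1$. By Lemma 2(c), the ratio is at least $e^{-\vartheta T}\chi(0)/\chi(2)$.

*Part (b).* Here $\ell\le\Lambda\Delta$ and $s\le g$. So (11) holds with $\chi(x)=e^{\Lambda x/(1-g)}$ and $\vartheta=0$.

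*Part (a).* Let $\varepsilon=T^{-1/2}$, and let $C_0$ be a large absolute constant. Define $\chi$ by $\chi(0)=1$ and
$$x\chi'(x)/\chi(x)=\mathcal E(x):=3\min\{1,x/\varepsilon\}+C_0x.$$
Then $\psi'=\chi(1+\mathcal E)$ is increasing, and $\chi(2)=e^{3+2C_0}(2/\varepsilon)^3$.

Put $d=-\log s$ and $x=s\Delta$. The logarithm in (11) is at least $d\,\mathcal E(x)$. By (9), $\ell\le5hx$ and $d\ge h^2/8$. There are three cases.

- If $x\le\varepsilon$, then $5hx\le\frac38h^2x/\varepsilon+17\varepsilon x\le d\,\mathcal E(x)+17\varepsilon^2$.
- If $x>\varepsilon$ and $\ell\le3d$, then $\ell\le d\,\mathcal E(x)$.
- If $x>\varepsilon$ and $\ell>3d$, then $h<14x$. Since $3(u^2+uv+v^2)-(2u^2-uv-v^2)=(u+2v)^2$, (10) gives $\ell-3d\le Ch^4\le C_0dx$. Again $\ell\le d\,\mathcal E(x)$.

Thus (11) holds with $\vartheta=17/T$, and the ratio is at least $c\varepsilon^3$. ∎

#### 4) Comparable Adaptation Rates

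When the rates are comparable, no node can hold the rumor at full strength for long. The potential must then also track the height of a state above the floor $-r_t$.

Fix $\rho\in[1/2,1]$, write $\tau=\tau(\rho)$, and set $K=1+2/y$. Since $y\ge\sqrt3-1$, we have $3\le K\le15/4$. On the cone $0\le\Delta\le Y$, define
$$\Psi(\Delta,Y)=\Delta e^{K\Delta/Y},\qquad\Psi(0,0)=0.$$
This is the perspective of the convex function $\zeta e^{K\zeta}$, so it is convex. It satisfies $\Delta\le\Psi\le e^K\Delta$. All constants in this subsection are absolute.

The exponent comes from the following inequality.

**Lemma 3 (Extremal Inequality).** For $\zeta\in[0,1]$, $\omega\in(0,2]$ and $\nu\in[\rho,1]$,
$$\Phi_\nu:=\zeta\omega[3-\omega(3-2\zeta)]_++K\zeta\Big\{(1-\zeta)\omega\big(3-\omega(2-\zeta)\big)-\frac{1-\nu}\omega\Big\}\le2\tau\nu.$$

*Proof.* Put $\eta=1-\zeta$. Suppose first that $\omega\ge3/(1+2\eta)$, so that the first term vanishes. On this range $\omega(3-\omega(1+\eta))$ is decreasing, and so it is at most $9\eta/(1+2\eta)^2\le9/8$. Hence $\Phi_\nu\le\frac98K\zeta\eta\le\frac98\le2\tau\nu$.

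Otherwise,
$$\Phi_\nu=\zeta\{3\omega M-\omega^2Q-K(1-\nu)/\omega\},\qquad M=1+K\eta,\quad Q=1+2\eta+K\eta(1+\eta).$$
Both sides of the claim are affine in $\nu$, so it suffices to check the two endpoints.

*Case $\nu=1$.* Maximizing over $\omega$ gives $\Phi_1\le9\zeta M^2/(4Q)$. Since $2\tau=9(K-1)/(3K-1)$, we need $4(K-1)Q-(3K-1)\zeta M^2\ge0$. With $z=K\eta$, this expression equals
$$(K-3)\Big[1-\Big(2-\frac3K\Big)z-\Big(3-\frac2K\Big)z^2\Big]+\Big(3-\frac1K\Big)z^3.$$
For $3\le K\le15/4$, it is at least $(K-3)(1-1.2z-2.5z^2+3.5z^3)$. The last factor is positive, because $1.2z-z^3<0.51$ and $2.5z^2(1-z)<0.38$ for $z\ge0$.

*Case $\nu=\rho$.* Here $2\tau\rho=\frac94y^2$ and $1-\rho=(1-y)(1+y/2)^2$. Put
$$e_1=K\zeta-3,\qquad e_2=\omega-1-y/2,\qquad J=1+y+(2+y)\eta.$$
Expanding gives the identity
$$\tfrac94y^2-\Phi_\rho=\tfrac14y^2(K\zeta+1)e_1^2-\zeta Je_1e_2+\zeta\Big(Q+\frac{K(1-y)}\omega\Big)e_2^2.$$
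This form in $(e_1,e_2)$ is nonnegative provided that
$$\zeta J^2\le y(K\zeta+1)\cdot y\big(Q+K(1-y)/\omega\big).$$
Since $yK=2+y\ge\omega$, the first factor on the right is at least $2(1+y)\zeta$, and the second is at least $1+(2+3y)\eta+(2+y)\eta^2$. Finally,
$$J^2\le2(1+y)\big[1+(2+3y)\eta+(2+y)\eta^2\big]$$
holds coefficient by coefficient in $\eta$. ∎

Equality holds at $\nu=\rho$ and $e_1=e_2=0$. This point corresponds to the two roots of (8).

**Lemma 4 (One Gate).** Let $0<r\le1$, $-r\le u\le v\le r$ and $\nu\in[\rho,1]$. For the tanh gate, put
$$X=q\,\Psi(\Delta,r+v),\qquad Y'=r+\tanh v-\nu(r-\tanh r).$$
There is an absolute constant $C_1$ such that $\Psi(s\Delta,Y')\le(1+\varepsilon)X$ for some $\varepsilon$ with
$$0\le\varepsilon\le\min\big\{C_1rX,\ \tfrac23\tau\nu r^2+C_1r^4\big\}.$$

*Proof.* The case $\Delta=0$ is trivial, so assume $\Delta>0$. Put $Y=r+v$, $\omega=Y/r$, $\zeta=\Delta/Y$ and $s_0=s(-r,v)$. Then $Y'=s_0Y+(1-\nu)(r-\tanh r)\ge s\Delta$, and
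$$L:=\log\frac{\Psi(s\Delta,Y')}{X}=\ell+K\zeta\left(\frac{s}{s_0+(1-\nu)(r-\tanh r)/Y}-1\right).$$
Both $s$ and $s_0$ are values of $\tanh'$ on $[-r,v]$, so $s/s_0\le e^{2rY}$. With (9), this gives $L\le Cr\Delta$.

If $\omega$ is below a small absolute constant, it follows that $L\le Cr^2\omega\le\frac38r^2\le\frac23\tau\nu r^2$. For the remaining $\omega$, (3) and (10) give, uniformly,
$$\ell=\tfrac13r^2\zeta\omega[3-\omega(3-2\zeta)]_++O(r^4),$$
$$\log(s/s_0)=\tfrac13(r+u)(r-u-v)+O(r^4)=\tfrac13r^2(1-\zeta)\omega\big(3-\omega(2-\zeta)\big)+O(r^4),$$
$$(r-\tanh r)/Y=r^2/(3\omega)+O(r^4).$$
Hence $L=\frac13r^2\Phi_\nu+O(r^4)\le\frac23\tau\nu r^2+O(r^4)$ by Lemma 3.

Take $\varepsilon=[e^L-1]_+$. Both bounds follow, since $L\le Cr\Delta\le Cr^2$ and $X\ge0.4\Delta$. ∎

**Theorem 2 (Comparable Rates).** For $\rho\in[1/2,1]$, the submodularity ratio on $\mathcal C_\rho$ is at least $c(1+\alpha_{\min}T)^{-\tau(\rho)}$, for an absolute constant $c$.

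*Proof.* Let $r_t$ be the envelope of rate $\alpha_{\min}$. Put
$$P_i(t)=\Psi\big(\Delta_i(t),\,r_t+x_i^{A\cup U}(t)\big),\qquad\varphi(P)=P+\beta P^2,\qquad\beta=4C_1.$$
We construct numbers $\gamma_t$ such that $D_i(t)\ge\gamma_t\varphi(P_i(t))$ for all $i$. Since $\varphi(P_i(0))\le C\Delta_i(0)$, we may take $\gamma_0$ to be an absolute constant.

*One update.* Fix $i$ and $t$. Write $\alpha=\alpha_i$, $r=r_t$, $P=P_i(t)$ and $\nu=\alpha_{\min}/\alpha\in[\rho,1]$. Take $X,Y',\varepsilon$ from Lemma 4.

The function $\varphi\circ\Psi$ is convex and $q\le1$. Therefore $qD\ge\gamma_tq\,\varphi(\Psi(\Delta,r+v))\ge\gamma_t\varphi(X)$, and Lemma 2(b) gives
$$D_i(t+1)\ge\gamma_tS,\qquad S:=(1-\alpha)\varphi(P)+\alpha\varphi(X).$$
By the choice of $\nu$,
$$r_{t+1}+x_i^{A\cup U}(t+1)=(1-\alpha)\big(r+x_i^{A\cup U}(t)\big)+\alpha Y'.$$
Convexity of $\Psi$ then gives
$$P_i(t+1)\le\bar P:=(1-\alpha)P+\alpha(1+\varepsilon)X.$$

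*Comparing $S$ with $\varphi(\bar P)$.* Expand $\varphi$ at $\bar P$ and discard one square:
$$S\ge\varphi(\bar P)-\alpha\big[2\beta\bar P\varepsilon X+\varepsilon X-\beta(X-\bar P)^2\big].$$
We have $X\le Cr$ and $\varepsilon\le Cr^2$, so the first term in brackets is at most $Cr^3\bar P$. If $X\ge2\bar P$, then $\varepsilon X\le C_1X^2\le\beta(X-\bar P)^2$. If $X<2\bar P$, then $\varepsilon\le2C_1r\bar P$, and
$$\varepsilon X-\beta(X-\bar P)^2\le\varepsilon\bar P+\frac{\varepsilon^2}{4\beta}\le\big(\tfrac23\tau\nu r^2+Cr^3\big)\bar P.$$
Now use $\alpha\nu=\alpha_{\min}$ and $\alpha\le2\alpha_{\min}$. In both cases,
$$S\ge(1-\vartheta)\varphi(\bar P),\qquad\vartheta=\alpha_{\min}\big(\tfrac23\tau r^2+Cr^3\big).$$
Convexity also gives $S\ge\varphi(\bar P/(1+\varepsilon))\ge c\,\varphi(\bar P)$. Since $\max\{1-\vartheta,c\}\ge e^{-\vartheta-C\vartheta^2}$, we may take
$$\gamma_{t+1}=\gamma_t\exp\big(-\tfrac23\tau\alpha_{\min}r_t^2-C\alpha_{\min}r_t^3\big).$$

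*Telescoping.* By (3), $\log(r_t/r_{t+1})\ge\alpha_{\min}(r_t^2/3-r_t^3)$. With (4), this yields
$$\gamma_T\ge c\,r_T^{2\tau}\ge c(1+\alpha_{\min}T)^{-\tau}.$$
Finally, $\varphi(P_i(T))\ge\Delta_i(T)$, so Lemma 2(c) applies. ∎

#### 5) NP-Hardness

We use the following result [10]. For some $\varepsilon_0\in(0,1)$, given a 3-regular graph and an integer $k_0$, it is NP-hard to distinguish between two cases:

- **Yes:** there is a vertex cover of size $k_0$.
- **No:** every vertex cover has size greater than $(1+\varepsilon_0)k_0$.

**Theorem 3 (Hardness of Approximation).** Fix $p\ge1$ and rationals $\rho\in[0,1]$ and $b\in(0,1]$. Unless P = NP, the following hold for every sufficiently large fixed $T$.

(a) No polynomial-time algorithm has ratio $CT^{-\tau(\rho)}$ on $\mathcal C_\rho$.

(b) If the gate is instead $\tanh(gz)$ for a fixed $g>1$, no polynomial-time algorithm has ratio $Ce^{-cT}$.

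Both hold with $\xi\equiv-1$, $w_i\equiv1$, $b_i\equiv b$, and edges of a single sign. The constants depend only on $p,\rho,b,g$.

*Proof.* Write $F(z)=\tanh(gz)$, with $g=1$ in part (a). Take a 3-regular graph with $m$ edges. We may assume that $m$ is large and that $m/3\le k_0<2m/3$, since the other instances are easy. Set the budget to $k=k_0+1$.

*The network.* Create one source node per vertex and one further source $*$. Sources have no in-neighbors. Attach to them $N$ disjoint copies of a block consisting of:

- one node per edge, giving weight $1/4$ to each endpoint and $1/2$ to $*$;
- a reservoir and a path $\pi_1,\dots,\pi_{T-1}$, joined as in Section IV-A.

Node $\pi_1$ gives weight $(1-\mu)/m$ to each edge node and $\mu$ to the reservoir, with $\mu$ chosen below. Reservoir nodes have rate $\rho$, and all other nodes have rate $1$. We allow rate $0$ until the last step of the proof.

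Call a block *clean* if it contains no seed. Sources are at $0$ from time $1$ onward. Hence, in a clean block, only $\pi_{T-1}$ has a terminal state that depends on the seeds. That state is $F(z_{T-1})$.

*From covers to signs.* Suppose that $*$ and $n'$ vertices are seeded, and that these vertices cover a fraction $f$ of the edges. At time $0$, an edge node receives $0$, $1/2$ or $1$, according to its number of seeded endpoints. The average state of the edge nodes at time $1$ is therefore
$$\bar x=\phi_1f+3\phi_2n'/m,\qquad\phi_1=2F(\tfrac12)-F(1)>0,\quad\phi_2=F(1)-F(\tfrac12).$$
In the Yes case, we can attain $x^*=\phi_1+3\phi_2k_0/m\le F(1)$.

In the No case, any $k_0+1$ vertices leave at least $\varepsilon_0k_0-1$ edges uncovered. Put $\delta=\phi_1\varepsilon_0/32$. By monotonicity, and since $m$ is large, every feasible seed set has $\bar x\le x^*-8\delta$.

In a clean block, $z_1=(1-\mu)\bar x-\mu r_1$, where $r_1\ge F(1)$. The value of $\mu$ that makes this vanish at $\bar x=x^*-4\delta$ lies in $[0,1/2]$. Choose a rational $\mu\in[0,1/2]$ within $\delta/2$ of it. Then $z_1\ge\delta$ for the Yes solution. We have $z_1\le-\delta$ for the empty set, and for every feasible set in the No case.

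*Part (a).* Use the weights $\mu_t$ of Lemma 1. In the Yes case, the last path node of every block rises from at most $0$ to at least $cT^{-1/2}$. Hence
$$\max_{|A|\le k}R_p(A)\ge cNT^{-1/2}.$$
In the No case, each clean block contributes at most $CT^{-1/2-\tau(\rho)}$, because $[b-x]_+^p$ is Lipschitz on $[-1,1]$. At most $k$ blocks are not clean, and each of them contributes at most $2^p(m+T+1)$. Taking $N=k(m+T+1)T^2$ gives
$$\max_{|A|\le k}R_p(A)\le CNT^{-1/2-\tau(\rho)}.$$
The ratio of the two bounds is $CT^{-\tau(\rho)}$.

*Part (b).* Take $\mu_t=0$. The map $F$ has a positive fixed point $z^*$ with $F'(z^*)<1$. Orbits from $[\delta,1]$ converge to $z^*$, and orbits from $[-1,-\delta]$ converge to $-z^*$, uniformly and exponentially fast. A clean block therefore contributes at least $c$ for the Yes solution and at most $Ce^{-cT}$ in the No case. Take $N=k(m+T+1)\lceil e^{cT}\rceil$.

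*Interior parameters.* Multiply all rates by $1-\varepsilon$, and replace any zero rate by $\varepsilon$. Each update changes by at most $2\varepsilon$. The original update is $g$-Lipschitz in the maximum norm, so $R_p$ changes by at most $C\varepsilon Tg^T|V|$. For fixed $T$, an inverse-polynomial $\varepsilon$ preserves the gap. All rates now lie in $(0,1)$ and satisfy $\alpha_{\min}\ge\rho\,\alpha_{\max}$. ∎

**Remark 1.** Positive resistance thresholds $\theta_i=\varepsilon$ in the hard gate of [1] change each update by at most a further $\varepsilon$. The lower bounds therefore also hold for that propagation rule, with sufficiently small positive thresholds.

### C. Seed Selection

The greedy algorithm of [1] adds a seed of largest marginal gain in each of $k$ rounds. As in [1], we analyze it with exact evaluation of the diffusion.

**Corollary 1 (Optimal Horizon Exponents).** Fix $p\ge1$, and let $\rho=0$ or let $\rho\in[1/2,1]$ be rational. On $\mathcal C_\rho$, greedy has ratio at least $cT^{-\tau(\rho)}$ for both HM and Inf-Min. Unless P = NP, no polynomial-time algorithm has ratio $CT^{-\tau(\rho)}$ for large $T$.

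*Proof.* We use the argument of [4]. Let $A$ be the current greedy set and $A^\star$ an optimal set. Apply Definition 2 with $U=A^\star\setminus A$. By monotonicity, the next seed gains at least $(\gamma/k)(R_p(A^\star)-R_p(A))$. After $k$ rounds, the ratio is at least $1-e^{-\gamma}\ge\gamma/2$. Theorems 1(a) and 2 supply $\gamma$. Theorem 3(a) gives the converse, with $p=b=1$ for Inf-Min. ∎

Table II collects the bounds. Its first row is Theorem 1(b) for $\tanh(gz)$, with $\Lambda=2$.

**Table II. Best ratio for threshold-free RASH with arbitrary prior states, assuming P ≠ NP.**

| Bound on incoming weight | Adaptation rates | Best ratio |
|---|---|---|
| Fixed $g<1$ | Arbitrary | $\Theta(1)$ |
| $1$ | Common | $\Theta(T^{-9/8})$ |
| $1$ | $1/2\le\rho\le1$ | $\Theta(T^{-\tau(\rho)})$ |
| $1$ | $0<\rho<1/2$ | Between $cT^{-3/2}$ and $CT^{-\tau(\rho)}$ |
| $1$ | Arbitrary | $\Theta(T^{-3/2})$ |
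| Fixed $g>1$ | Common or arbitrary | At most $Ce^{-cT}$ |

## V. Conclusion

For normalized, threshold-free RASH diffusion with prior states of either sign, the exponential greedy guarantee improves to a power of the horizon. Unless P = NP, it cannot be improved beyond a power. The optimal exponent is $9/8$ for a common adaptation rate, rises continuously as the rates spread over a factor of two, and is $3/2$ when they are unrestricted. In each of these cases, greedy is optimal up to a constant.

**Limitations.** The bounds do not meet for $0<\rho<1/2$. The hard instances are directed and have $\alpha_{\max}$ close to $1$, so we do not claim tightness for a prescribed smaller maximum rate. The guarantees do not cover positive hard thresholds, or a variant in which hostile edges have negative coefficients. The lower bounds do apply to both extensions.

**Future work.** The first question is the exponent for $0<\rho<1/2$. There, slow nodes might increase the loss by carrying the signal as well as storing the rumor. A second question is whether undirected networks have smaller exponents, since the amplifier relies on one-way flow.
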